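# On the admissibility of confidence bounds that rank samples by their mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lower confidence bounds, at level $1-\alpha>3/4$, for the mean of a distribution on a known finite set. We ask whether a bound that ranks samples by their sample mean can be admissible, when samples with equal means may be ranked in any way. On two points the Clopper–Pearson bound is an example. On three or more points the answer depends on the arithmetic of the support. Unless the support is, up to location and scale, $\{0,b-1,b\}$ for an integer $b\ge2$, every such bound is inadmissible for all large sample sizes. On $\{0,b-1,b\}$ an explicit tie-breaking rule gives an admissible bound for every sample size, provided $\alpha$ is below a threshold of order $b^{-2+o(1)}$. The exponent is sharp. On sufficiently fine supports, every valid bound that ranks by the mean is dominated, sample by sample, by an asymptotically efficient one.

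## 1 Introduction

Suppose that $n$ i.i.d. observations come from an unknown distribution on a known finite set $S\subset\mathbb R$, and that we want a lower confidence bound for its mean. The method of Buehler (1957) ranks the possible samples and then returns the largest valid bound that respects the ranking. Learned-Miller and Bissias (2025) proved that every admissible bound arises in this way, and that a Buehler bound is admissible exactly when none of its ties can be broken. Their criterion refers to the values of the bound, and they leave open which orders satisfy it.

We examine the order that most people would try first. *Can a bound that ranks samples by their sample mean be admissible?* Hoeffding's bound ranks samples this way. So do the bound of Clopper and Pearson (1934) and the trinomial bound that Miratrix and Stark (2009) use for election audits. Refining the ties of a statistic can improve its Buehler bound (Kabaila and Lloyd, 2006), so we allow every tie-breaking rule.

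Earlier work on this order concerns the best bound *within* it. Finding that bound amounts to maximizing the tail of an i.i.d. sum with a given mean, a problem studied by Hoeffding and Shrikhande (1955), Meester (2008), and Łuczak et al. (2016). Phan and Learned-Miller (2026) use the last of these to obtain closed forms in several cases. As for comparisons across orders, Hoeffding's bound is known to be dominated (see Phan et al., 2021), but it is not optimal for its own order. Ming et al. (2026) show that Gaffke's bound, which uses a different order, is asymptotically efficient but inadmissible. They give an explicit admissible improvement of its p-value for $n=2$. To our knowledge, the admissibility of the sample-mean order has not been determined.

We prove the following for $0<\alpha<1/4$.

- **Only one family of supports is possible.** If $|S|\ge3$ and $S$ is not equivalent to some $\{0,b-1,b\}$, then for large $n$ no tie-breaking rule gives an admissible bound (Theorem 3.4).
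- **Every member of the family occurs.** On $\{0,b-1,b\}$ one explicit order gives an admissible bound for every $n$ and every $\alpha\le\alpha_b$, where $\alpha_b=b^{-2+o(1)}$ (Theorem 4.5). The exponent cannot be improved (Theorem 4.6). Each confidence level therefore allows only finitely many supports, and their number is $\alpha^{-1/2+o(1)}$.
- **Equally spaced supports are settled for every sample size.** For each $n\ge2$, an admissible bound that ranks by the mean exists on $\{0,1,\dots,d\}$ if and only if $d\le2$ (Theorem 4.2).
- **On fine supports the loss is of first order.** If no gap in $S$ exceeds one twelfth of its range, any valid bound that ranks by the mean can be made asymptotically efficient without being lowered at any sample (Theorem 3.5).

### 1.1 Basic definitions

We assume $0<\alpha<1/4$ throughout. Two supports are *equivalent* if an increasing affine map carries one to the other, and we always take $\min S=0$. The sample space $\Omega$ consists of the sorted samples of size $n$. We write $\Sigma(x)$ for the sum of a sample, $\bar x$ for its mean, and $\mathbf 0$ for the all-zero sample. A distribution $F$ on $S$ has mean $\mu(F)$ and standard deviation $\sigma(F)$. It *charges* a point or a sample if it gives it positive probability.

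**Definition 1.1 (validity and admissibility).** A bound $B:\Omega\to[-\infty,\infty]$ is *valid* if $\Pr_F(B>\mu(F))\le\alpha$ for every $F$ on $S$. A valid bound is *admissible* if no other valid bound is at least as large at every sample.

**Definition 1.2 (mean orders and mean-ordered bounds).** A *mean order* is a total order on $\Omega$ in which $x$ precedes $y$ whenever $\bar x<\bar y$. A bound is *mean-ordered* if $\bar x<\bar y$ implies $B(x)\le B(y)$. Equivalently, it is nondecreasing along some mean order.

**Definition 1.3 (cut).** A *cut at level $c$* is a nonempty set $U\subseteq\Omega\setminus\{\mathbf 0\}$ with $\{\Sigma>c\}\subseteq U\subseteq\{\Sigma\ge c\}$. Its *value* is
$$\beta(U)=\inf\{\mu(F):\Pr\nolimits_F(U)>\alpha\}.$$

If $B$ is mean-ordered, each nonempty set $\{B>t\}$ that omits $\mathbf 0$ is a cut. If $B$ is valid, then every cut satisfies
$$\beta(U)\ge\min_{x\in U}B(x).\tag{1}$$

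**Definition 1.4 (Buehler bound).** Given a mean order, the *upper set* $U_x$ consists of $x$ and all later samples. The *Buehler bound* equals $0$ at $\mathbf 0$ and $\beta(U_x)$ at every other $x$.

The Buehler bound is the largest valid bound that is nondecreasing along the order, and it is admissible if it is injective (Learned-Miller and Bissias, 2025, Theorem 2.3 and Lemma 3.4).

We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and define $z>0$ by $\bar\Phi(z)=\alpha$. For $1\le j\le n$, the Clopper–Pearson limit $p_j$ solves $\Pr(\mathrm{Bin}(n,p_j)\ge j)=\alpha$.

## 2 Ties and least favorable distributions

This section reduces admissibility to a question about the supports of the distributions that determine $\beta$.

**Lemma 2.1 (least favorable distributions).** *For a cut $U$,*
$$\beta(U)=\min\{\mu(F):\Pr\nolimits_F(U)\ge\alpha\}>0.$$
*Every distribution with mean $\beta(U)$ gives $U$ probability at most $\alpha$.*

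*Proof.* Raising an observation never takes a sample out of $U$. Suppose $\Pr_F(U)\ge\alpha$, and mix $F$ with weight $\varepsilon$ on $\max S$. The probability of $U$ is then a nondecreasing polynomial in $\varepsilon$ that equals $1$ at $\varepsilon=1$, so it exceeds $\alpha$ for every $\varepsilon>0$. Together with compactness, this gives the formula. The minimum is positive because $\mathbf 0\notin U$. If $\Pr_F(U)>\alpha$, mixing in a little mass at $0$ shows that $\mu(F)>\beta(U)$. ∎

We call the minimizers *least favorable* for $U$. They give $U$ probability exactly $\alpha$, which is the maximum among distributions with their mean.

For a set $E\subseteq\Omega$ and a distribution $F$, let $h(s)$ be the probability of $E$ when one observation is fixed at $s$ and the other $n-1$ are drawn from $F$. The next lemma is a finite form of the Lagrange conditions used by Mattner (1993) and Meester (2008).

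**Lemma 2.2 (first-order conditions).** *Suppose $F$ maximizes the probability of $E$ among distributions with its mean. Let $t=\max S$, and let $s\in S$ with $0<s<t$. If $F$ charges $s$, then*
$$h(s)-h(0)\ge\frac st\,\bigl(h(t)-h(0)\bigr).$$
*If $F$ charges $0$ and $t$, the reverse inequality holds.*

*Proof.* The derivative of $\Pr_F(E)$ in the direction of a signed measure $\lambda$ is $n\int h\,d\lambda$. Take $\lambda=\pm\bigl(\frac st\delta_t+(1-\frac st)\delta_0-\delta_s\bigr)$, which preserves the total mass and the mean. ∎

Our necessary condition comes from trying to raise a bound at a single sample. Ming et al. (2026, Proposition 3.4) use the same device for p-values.

**Lemma 2.3 (a necessary condition).** *Suppose some mean-ordered bound is admissible. Then for every $x\ne\mathbf 0$ there is a cut at level $\Sigma(x)$ that contains $x$ and has a least favorable distribution charging $x$.*

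*Proof.* Let $B$ be the bound, and put $t=B(x)$ and $V=\{B>t\}$. The set $U=V\cup\{x\}\cup\{\Sigma>\Sigma(x)\}$ is a cut at level $\Sigma(x)$, and $t\le\beta(U)$ by (1). Also $t\ge0$, since otherwise $B(x)$ could be raised to $0$.

Raising $B(x)$ to $t+\varepsilon$ destroys validity. Hence some distribution with mean in $[t,t+\varepsilon)$ gives $V\cup\{x\}$ probability greater than $\alpha$. A limit point $F$ as $\varepsilon\to0$ has mean $t$ and satisfies $\Pr_F(V\cup\{x\})\ge\alpha$, so it is least favorable for $U$. If $F$ did not charge $x$, then $V$ would be a cut with $\beta(V)\le t$, contradicting (1). ∎

The sufficient condition follows the separation arguments of Kabaila and Lloyd (2006) and Learned-Miller and Bissias (2025, Lemma 3.6).

**Lemma 2.4 (a sufficient condition).** *Fix a mean order. If, for each $x\ne\mathbf 0$, every least favorable distribution for $U_x$ charges $x$, then the Buehler bound is injective and admissible.*

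*Proof.* The bound vanishes only at $\mathbf 0$. Suppose $x\neq\mathbf 0$ is tied with its successor $y$. A least favorable distribution for $U_y$ is then least favorable for $U_x$. It gives both sets probability $\alpha$, so it does not charge $x$, a contradiction. ∎

## 3 Supports on which the sample mean fails

We find two obstructions. The first occurs among the lowest samples. The second occurs in the middle of the order and involves the arithmetic of $S$.

### 3.1 An obstruction among the lowest samples

**Lemma 3.1 (a sample that is never charged).** *No mean-ordered bound is admissible in either of these cases:*

1. *the least positive element of $S$ is $1$, $3\in S$, and $n\ge2$;*
2. *$S=\{0,1,b\}$ for an integer $b\ge4$, and $n\ge b-1$.*

*Proof.* Put $r=2$ in the first case and $r=b-1$ in the second. Let $x$ consist of $r$ ones and $n-r$ zeros. Suppose that $F$ charges $x$ and is least favorable for a cut $U$ at level $r$. By Lemma 2.3 it suffices to reach a contradiction.

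Let $v$ be the least support point with $(0,\dots,0,v)\in U$, so that $r\le v\le r+1$. Put $\pi=F([v,\infty))<1$ and $q=F((0,v))/(1-\pi)>0$. A sample lies outside $U$ if all its entries are below $v$ and fewer than $r$ are nonzero. Therefore
$$1-\alpha\ge(1-\pi)^n\Pr(\mathrm{Bin}(n,q)<r).$$
Comparison with distributions on $\{0,v\}$ gives $1-\mu(F)/v\ge(1-\alpha)^{1/n}$. Since $\mu(F)\ge v\pi+(1-\pi)q$, it follows that
$$1-\alpha\le(1-\pi)^n(1-q/v)^n\le(1-\pi)^ne^{-u},\qquad u=\frac{nq}{r+1}.$$
Consequently
$$\Pr(\mathrm{Bin}(n,q)<r)\le e^{-u}\quad\text{and}\quad 0<u<\log(4/3)<0.29.\tag{2}$$

If $r\ge3$, the second factorial moment gives
$$\Pr(\mathrm{Bin}(n,q)\ge r)\le\frac{(nq)^2}{r(r-1)}\le\frac83u^2<u-\frac{u^2}2<1-e^{-u},$$
contradicting (2).

If $r=2$, then $q<1/n$. The function $\Pr(\mathrm{Bin}(n,q)\le1)=(1-q)^{n-1}(1+(n-1)q)$ is log-concave in $q$ and equals $1$ at $q=0$. At $q=1/n$ its logarithm is
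$$\log\frac2e+\sum_{k\ge1}\frac1{kn^k}\Bigl(\frac1{k+1}-\frac1{2^k}\Bigr)\ge\log\frac2e>-\frac13.$$
Hence it exceeds $e^{-nq/3}=e^{-u}$, again contradicting (2). ∎

### 3.2 The overshoot of a cut

For the rest of Section 3, scale $S$ so that its points are $0=s_0<\dots<s_d=1$, with $d\ge2$. Let $M=S\setminus\{0,1\}$ be the set of *middle* points and let $g_i=s_i-s_{i-1}$ be the gaps. Put
$$\Gamma(S)=\sum_{i<j}g_ig_j=\frac12\Bigl(1-\sum_ig_i^2\Bigr).$$
For a vector $N=(N_s)_{s\in M}$ of middle counts, write $|N|=\sum_sN_s$ and $W(N)=\sum_ssN_s$.

**Definition 3.1 (overshoot).** Let $U$ be a cut at level $c$. Define $\tau(N)=\lceil c-W(N)\rceil$, increased by one if some sample outside $U$ has middle counts $N$ and sum exactly $c$. A sample with middle counts $N$ lies in $U$ if and only if it contains at least $\tau(N)$ ones. The *overshoot* is
$$\omega(N)=\tau(N)+W(N)-c\in[0,1].$$

We will show that a least favorable distribution must have small expected overshoot, while the first-order conditions at full support force it to be large.

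In the next two lemmas, $n\to\infty$ along any subsequence, $U_n$ is a cut at level $c_n$, and $\mu_n\to\mu\in(0,1)$. We put $D_n=c_n-n\mu_n$ and $v_n=n\mu_n(1-\mu_n)$. The function $h$ refers to the set $U_n$ and a distribution $F_n$ with mean $\mu_n$.

**Lemma 3.2 (expansion for nearly two-point distributions).** *Suppose $D_n/\sqrt{v_n}\to z$ and $F_n(M)=O(n^{-1/2})$. Then*
$$\Pr\nolimits_{F_n}(U_n)=\bar\Phi\left(\frac{D_n-\frac12+E_{F_n}\omega(N)}{\sqrt n\,\sigma(F_n)}\right)+\frac{\chi+o(1)}{\sqrt n},\tag{3}$$
*where $\chi$ depends only on $\mu$ and $z$. Moreover, for $s\in M$,*
$$h(1)-h(0)=\frac{\phi(z)+o(1)}{\sqrt{v_n}},\qquad h(s)-h(0)\le\frac{\phi(z)\Pr_{F_n}(\omega(N)\ge1-s)+o(1)}{\sqrt{v_n}}.\tag{4}$$

*Proof.* We use the binomial expansion of Uspensky (1937, Chapter VII). With $u=(j-\frac12-m\rho)/\sqrt{m\rho(1-\rho)}$,
$$\Pr(\mathrm{Bin}(m,\rho)\ge j)=\bar\Phi(u)+\frac{(1-2\rho)(u^2-1)\phi(u)}{6\sqrt{m\rho(1-\rho)}}+O(1/m),\tag{5}$$
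uniformly over integers $j$ and over $\rho$ in compact subsets of $(0,1)$.

Given $N$, the number of ones is $\mathrm{Bin}(n-|N|,\rho)$, where $\rho=F_n(1)/F_n(\{0,1\})\to\mu$. The event $|N|>n/2$ has exponentially small probability and can be ignored. Put
$$V=(n-|N|)\rho(1-\rho),\qquad \bar V=EV,\qquad Y=E[\Sigma\mid N]-n\mu_n.$$
Then $\bar V\sim v_n$, $E|V-\bar V|=O(n^{1/4})$, and $\bar V+EY^2=n\sigma(F_n)^2$. The variable $Y$ is the centered sum of the bounded i.i.d. variables $(X_i-\rho)\mathbf 1\{X_i\in M\}$. Hence $EY^2=O(n^{1/2})$ and $EY^4=O(n)$.

Apply (5) conditionally on $N$, with $j=\tau(N)$. The argument becomes
$$u=\frac{D_n-\frac12+\omega(N)-Y}{\sqrt V},$$
which tends to $z$ in probability. The second term of (5) therefore has expectation $(\chi+o(1))/\sqrt n$.

In the first term, replacing $V$ by $\bar V$ changes the expectation by $O(n^{-3/4})$, because $u\phi(u)$ is bounded. We are left with $E\bar\Phi(u_0+\xi)$, where
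$$u_0=\frac{D_n-\frac12+E\omega}{\sqrt{\bar V}},\qquad \xi=\frac{\omega-E\omega-Y}{\sqrt{\bar V}}.$$
Here $E\xi=0$, $E\xi^2=EY^2/\bar V+O(n^{-3/4})$, and $E|\xi|^3=O(n^{-3/4})$. By Taylor's theorem, we may replace $\xi$ by a centered normal variable of variance $EY^2/\bar V$ at a cost of $O(n^{-3/4})$. The expectation then equals $\bar\Phi\bigl(u_0/\sqrt{1+EY^2/\bar V}\bigr)$, which proves (3).

For (4), let $N'$ be the middle counts and $J'$ the number of ones among $n-1$ observations. Then $h(1)-h(0)=\Pr(J'=\tau(N')-1)$. Let $e_s$ be the count vector of a single observation $s$. The number
$$\tau(N')-\tau(N'+e_s)=s+\omega(N')-\omega(N'+e_s)$$
is an integer in $(-1,2)$, and it can equal $1$ only if $\omega(N')\ge1-s$. Hence
$$h(s)-h(0)\le\Pr\bigl(J'=\tau(N')-1,\ \omega(N')\ge1-s\bigr).$$
Taking differences in (5) shows that $\sqrt{v_n}\Pr(J'=\tau(N')-1\mid N')$ is bounded on $\{|N'|\le n/2\}$ and tends to $\phi(z)$ in probability. Since $N'=N$ with probability tending to one, (4) follows. ∎

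**Lemma 3.3 (overshoot inequality).** *Suppose that:*

1. *every distribution with mean $\mu_n$ gives $U_n$ probability at most $\alpha$;*
2. *$\Pr_{F_n}(U_n)\ge\alpha-o(n^{-1/2})$;*
3. *$h(s)-h(0)\ge s\,(h(1)-h(0))-o(n^{-1/2})$ for every $s\in M$.*

*Then $\liminf E_{G_n}\omega(N)\ge\Gamma(S)$ for all distributions $G_n$ with mean $\mu_n$ and $G_n(M)=O(1/n)$.*

*Proof.* Apply the first hypothesis and the Berry–Esseen theorem to the distribution on $\{0,1\}$ with mean $\mu_n$. This gives
$$D_n/\sqrt{v_n}\ge z-O(n^{-1/2}).\tag{6}$$
The second hypothesis and Chebyshev's inequality now keep $\sigma(F_n)$ away from zero. Applying Berry–Esseen to $F_n$ gives $D_n/(\sqrt n\,\sigma(F_n))\le z+O(n^{-1/2})$. Since
$$\sigma(F_n)^2=\mu_n(1-\mu_n)-\sum_{s\in M}s(1-s)F_n(s),$$
the two inequalities imply $F_n(M)=O(n^{-1/2})$ and $D_n/\sqrt{v_n}\to z$. Thus Lemma 3.2 applies to both $F_n$ and $G_n$.

The first two hypotheses give $\Pr_{F_n}(U_n)\ge\Pr_{G_n}(U_n)-o(n^{-1/2})$. We also have $n\sigma(F_n)^2\le v_n$ and $n\sigma(G_n)^2=v_n-O(1)$. Hence (3) yields
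$$E_{F_n}\omega\le E_{G_n}\omega+o(1).$$
On the other hand, (4) and the third hypothesis give $\Pr_{F_n}(\omega\ge1-s)\ge s-o(1)$ for each $s\in M$. Therefore
$$E_{F_n}\omega=\int_0^1\Pr\nolimits_{F_n}(\omega\ge1-u)\,du\ge\sum_{i=1}^{d-1}s_ig_{i+1}-o(1)=\Gamma(S)-o(1).\qquad∎$$

### 3.3 The possible supports

**Theorem 3.4 (classification).** *Let $|S|\ge3$. If an admissible mean-ordered bound exists for infinitely many $n$, then $S$ is equivalent to $\{0,b-1,b\}$ for an integer $b\ge2$.*

*Proof.* Let $\theta\in(0,1)$ be such that $W(N)+\theta$ is an integer for some vector $N$ of strictly positive counts. We claim that $\Gamma(S)\le\theta$.

For large $n$ there is a sample with middle counts $N$ and sum $c_n=\lfloor n/2\rfloor-\theta$, and it contains every point of $S$. By Lemma 2.3, for infinitely many $n$ some cut $U_n$ at level $c_n$ has a least favorable distribution $F_n$ with full support. Since $\Pr_{F_n}(U_n)=\alpha$, Chebyshev's inequality gives $\mu(F_n)\to1/2$. Lemmas 2.1 and 2.2 supply the hypotheses of Lemma 3.3. If $G_n$ is supported on $\{0,1\}$, its overshoot is identically $\theta$. This proves the claim.

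If a middle point were irrational, $\theta$ could be taken arbitrarily small, which is impossible because $\Gamma(S)>0$. So the points of $S$ have a least common denominator $b$, and Bézout's identity lets us take $\theta=1/b$. The integers $k_i=bg_i$ have greatest common divisor $1$, and the claim becomes
$$\sum_{i<j}k_ik_j\le\sum_ik_i.$$

If $d\ge3$, the left side is at least $k_1k_2+k_2k_3+\dots+k_dk_1\ge\sum_ik_i$. Equality throughout requires $d=3$ and $k_1=k_2=k_3=1$. If $d=2$, the inequality reads $(k_1-1)(k_2-1)\le1$, and coprimality forces $k_1=1$ or $k_2=1$.

The candidates are therefore $\{0,1,2,3\}$, the sets $\{0,1,b\}$ with $b\ge3$, and the sets $\{0,b-1,b\}$. Lemma 3.1 excludes all but the last family. ∎

By reflection, the trinomial *upper* bound on $\{0,s,1\}$ can have an admissible refinement for infinitely many $n$ only if $1/s$ is an integer.

### 3.4 How much is lost on a fine support

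Let $B_n$ be valid and mean-ordered. Applying (1) to the cut $\{\Sigma>\Sigma(x)\}$ gives $B_n(x)\le p_{\lfloor\Sigma(x)\rfloor+1}$ whenever $\Sigma(x)<n$. Under a fixed distribution with full support and mean $\mu$, it follows that
$$B_n\le\bar X-z\sqrt{\mu(1-\mu)/n}+o_P(n^{-1/2}).\tag{7}$$
An efficient bound has the strictly smaller $\sigma(F)^2$ in place of $\mu(1-\mu)$. On a fine support this improvement can be had without a loss at any sample.

**Theorem 3.5 (domination by an efficient bound).** *Suppose every gap of $S$ is at most $1/12$. For any valid mean-ordered bounds $B_n$ there are valid bounds $C_n\ge B_n$ such that, under every $F$ with full support,*
$$C_n=\bar X-z\,\sigma(F)/\sqrt n+o_P(n^{-1/2}).$$

*Proof.* By increasing $B_n$, we may assume that it is the Buehler bound of a mean order. Chebyshev's inequality then gives $B_n(x)\ge\bar x-O(n^{-1/2})$ uniformly in $x$.

Fix $\varepsilon>0$. Let $A_n$ be the set of samples in which every support point occurs at least $\varepsilon n$ times, and let $\hat\sigma$ be the sample standard deviation. Put
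$$C_n=\max\{B_n,\ \bar x-(z+\varepsilon)\hat\sigma/\sqrt n\}\ \text{ on }A_n,\qquad C_n=B_n\ \text{ elsewhere}.$$
We show that $C_n$ is valid for all large $n$. The theorem then follows from (7) by letting $\varepsilon$ decrease to zero slowly enough, and taking $C_n=B_n$ for small $n$.

Suppose that validity fails for infinitely many $n$, at means $\mu_n$. Put $U_n=\{B_n>\mu_n\}$ and $E_n=\{C_n>\mu_n\}$. Let $F_n$ maximize the probability of $E_n$ among distributions with mean $\mu_n$, so that $\Pr_{F_n}(E_n)>\alpha$.

Because $B_n$ is valid, $F_n$ charges some sample $x\in E_n\setminus U_n\subseteq A_n$. So $F_n$ has full support. Moreover $B_n(x)\le\mu_n<\bar x$, which gives $\varepsilon-o(1)\le\mu_n\le1-\varepsilon$. For large $n$, then, $U_n$ is a cut satisfying the first hypothesis of Lemma 3.3. Pass to a subsequence along which $F_n\to F$, with mean $\mu\in(0,1)$.

*Case 1: $F$ has full support.* By (6), every sample in $E_n$ satisfies
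$$\sqrt n(\bar x-\mu_n)\ge\min\bigl\{z\sqrt{\mu(1-\mu)}-o(1),\ (z+\varepsilon)\hat\sigma\bigr\}.$$
The right side converges in probability to a number greater than $z\sigma(F)$. The central limit theorem gives $\limsup\Pr_{F_n}(E_n)<\alpha$, a contradiction.

*Case 2: $F$ misses a point of $S$.* Then $A_n$ has exponentially small probability, even when one observation is fixed. This gives the second hypothesis of Lemma 3.3. It also gives the third, by Lemma 2.2 applied to $E_n$.

Let $g$ be the largest gap and put $\theta=\omega(0)$. If $\theta\le g$, take $G_n$ on $\{0,1\}$ with mean $\mu_n$, so that $E_{G_n}\omega\le g$. Otherwise choose $s\in M$ with $1-\theta<s\le1-\theta+g$. Let $G_n$ have mean $\mu_n$, with mass $1/n$ at $s$ and the rest on $\{0,1\}$. If $s$ occurs $j\ge1$ times, the overshoot is congruent modulo $1$ to the positive number $\theta+js-1$, and so does not exceed it. Hence
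$$E_{G_n}\omega\le\theta+s-1+(1-1/n)^n\le g+1/e.$$
With either choice, Lemma 3.3 gives $g+1/e\ge\Gamma(S)\ge(1-g)/2$. This is false for $g\le1/12$. ∎

## 4 The supports $\{0,b-1,b\}$

From now on $S=\{0,a,b\}$, where $b\ge2$ is an integer and $a=b-1$. We write $\langle K,J\rangle$ for the sample with $K$ nonzero entries, of which $J$ equal $b$. Its sum is $aK+J$.

Greenberg and Mohri (2014) proved that $\Pr(\mathrm{Bin}(n,p)\ge np)>1/4$ whenever $p>1/n$. Letting $p$ decrease to $(j-1)/n$ and using $\alpha<1/4$, we obtain
$$np_j<j-1\qquad(2\le j\le n).\tag{8}$$
Also $np_1<1$, since $1-(1-1/n)^n>1/4$.

### 4.1 A tie-breaking rule

**Definition 4.1 (the order $T_b$).** Rank samples by their sums. Among samples with the same sum, put first the one that contains no $a$, if there is one. List the others by decreasing $K$, which is the order of increasing sample variance.

**Example 4.1.** For $b=2$ and $n=3$ the order is
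$$000,\ 001,\ 002,\ 011,\ 111,\ 012,\ 022,\ 112,\ 122,\ 222.$$
The more variable sample comes first at sums $2$ and $4$, but last at sum $3$.

**Lemma 4.1 (only one kind of tie is possible).** *Let $U$ be the upper set of $x\ne\mathbf 0$ under $T_b$. Suppose a least favorable distribution $F$ for $U$ does not charge $x$. Then $b\ge3$, and there is an $i$ with $2\le i\le n$ such that $\beta(U)=ap_i$ and*
$$U\supseteq\{\Sigma\ge ai\}\cup\{\langle i-1,i-1\rangle\}.\tag{9}$$

*Proof.* The distribution $F$ does not have full support. It is not a point mass either, because $\Pr_F(U)=\alpha$. So it charges exactly two points. Let $p$ be its mass at the larger one, and let $Y\sim\mathrm{Bin}(n-1,p)$. For $1\le l\le n$,
$$\Pr(Y=l)<\Pr(Y=l-1)\quad\text{if }np<l.\tag{10}$$
Let $y$ be the first sample of $U$ that $F$ charges. Then $x$ strictly precedes $y$. The sample $y$ contains the larger point, since $\Pr_F(U)<1$.

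*Case 1: $F$ charges $0$ and $b$.* Here $y=\langle k,k\rangle$ is the first sample with sum $kb$. Its immediate predecessor is $\langle k,k-1\rangle$, which has the least $K$ among samples with sum $kb-1$. That predecessor lies in $U$, so
$$h(a)=h(b)=\Pr(Y\ge k-1)>\Pr(Y\ge k)=h(0).$$
This contradicts Lemma 2.2.

In the other two cases $F$ charges $a$, so Lemma 2.2 gives
$$h(a)-h(0)\ge a\,(h(b)-h(a)).\tag{11}$$
In both cases $y$ has the greatest $K$ among samples with its sum, so it is first or second among them. Since $x$ precedes $y$, we have $U\supseteq\{\Sigma\ge\Sigma(y)\}$.

*Case 2: $F$ charges $a$ and $b$.* Here $y=\langle n,j\rangle$ and $p=p_j<j/n$. We have
$$h(b)=\Pr(Y\ge j-1),\qquad h(a)=\Pr(Y\ge j),\qquad h(0)\ge\Pr(Y\ge j+a).$$
By (10), $h(a)-h(0)<a\Pr(Y=j-1)$, which contradicts (11).

*Case 3: $F$ charges $0$ and $a$.* Here $y=\langle i,0\rangle$, $p=p_i$, and $\beta(U)=ap_i$. We have $i\ge2$, because $\langle1,0\rangle$ immediately follows $\mathbf 0$. If $i\ge b$, the sample $\langle i-1,i-1\rangle$ has sum at least $ai$. If $i<b$, it is the immediate predecessor of $y$. Either way (9) holds.

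Finally, if $b=2$, then (8) and (10) give
$$h(2)-h(1)\ge\Pr(Y=i-2)>\Pr(Y=i-1)=h(1)-h(0),$$
contradicting (11). ∎

**Theorem 4.2 (equally spaced supports).** *On $\{0,1,2\}$ the Buehler bound of $T_2$ is injective and admissible for every $n$ and every $\alpha<1/4$. For each $n\ge2$ and $d\ge1$, an admissible mean-ordered bound exists on $\{0,1,\dots,d\}$ if and only if $d\le2$.*

*Proof.* The first statement follows from Lemmas 2.4 and 4.1. For $d=1$ the Buehler bound is the Clopper–Pearson bound, which is injective. For $d\ge3$, apply Lemma 3.1. ∎

**Remark 4.3.** By (7), the admissible bound of $T_2$ is inefficient at every distribution with full support. So Theorem 3.5 is false without some condition on the gaps.

### 4.2 The spacing of Clopper–Pearson limits

To exclude the remaining tie when $b\ge3$, we will construct a distribution with smaller mean. This requires estimates that are uniform in $n$.

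Let $\Pr_p$ refer to $K\sim\mathrm{Bin}(n,p)$. For $1\le j<n$ put $\nu_j(p)=(n-j)p/(1-p)$. Writing $\partial=d/d\log p$, we have
$$\partial\Pr\nolimits_p(K\ge j)=j\Pr\nolimits_p(K=j),\qquad \partial\Pr\nolimits_p(K>j)=\nu_j(p)\Pr\nolimits_p(K=j),\qquad \partial\log\Pr\nolimits_p(K=j)=j-\nu_j(p).\tag{12}$$
Define
$$\eta_j=j-\nu_j(p_{j+1})=\frac{j-np_{j+1}}{1-p_{j+1}}.$$
By (8), $0<\eta_j<j$.

**Lemma 4.4 (spacing).** *Let $0<w\le1$, and let $q$ solve $\Pr_q(K>j)+w\Pr_q(K=j)=\alpha$, so that $q=p_j$ when $w=1$. Then*
$$\log\frac{p_{j+1}}q\ge-\frac1{\eta_j}\log\Bigl(1-\frac{w\eta_j}j\Bigr)\ge\frac wj+\frac{w^2\eta_j}{2j^2}.\tag{13}$$
*Moreover,*
$$e\,\alpha\ge\Pr(\mathrm{Poisson}(j-\eta_j)>j)\ge\bar\Phi\left(\frac{1+\eta_j}{\sqrt{j-\eta_j}}\right).\tag{14}$$

*Proof.* Put $p=p_{j+1}$ and $\delta=\log(p/q)>0$. By (12), $\Pr_{pe^{-u}}(K=j)\le e^{-\eta_ju}\Pr_p(K=j)$ for $u\ge0$. Hence
$$\begin{aligned}w\Pr\nolimits_p(K=j)&\le\Pr\nolimits_p(K=j)-(1-w)\Pr\nolimits_q(K=j)\\&=\Pr\nolimits_p(K\ge j)-\Pr\nolimits_q(K\ge j)\le j\Pr\nolimits_p(K=j)\int_0^\delta e^{-\eta_ju}\,du.\end{aligned}$$
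Solving for $\delta$ gives (13).

For (14), put $\nu=\nu_j(p)=j-\eta_j$. Let $Z$ and $Z'$ be independent standard gamma variables with shapes $j+1$ and $n-j$. The beta representation of the binomial tail gives
$$\alpha=\Pr\bigl(Z\le\nu Z'/(n-j)\bigr)\ge\Pr(Z'\ge n-j)\Pr(Z\le\nu).$$
The first factor equals $\Pr(\mathrm{Poisson}(n-j)<n-j)$, which is at least $1/e$ (Teicher, 1955). The second equals $\Pr(\mathrm{Poisson}(\nu)>j)$. The last inequality in (14) is the Poisson limit of the inequality of Slud (1977): if $\rho\le1/4$ and $k$ is an integer with $m\rho\le k\le m$, then $\Pr(\mathrm{Bin}(m,\rho)\ge k)\ge\bar\Phi\bigl((k-m\rho)/\sqrt{m\rho(1-\rho)}\bigr)$. ∎

### 4.3 Admissibility at high confidence

**Theorem 4.5 (every member of the family occurs).** *For each $b\ge3$ there is an $\alpha_b\in(0,1/4)$ such that the Buehler bound of $T_b$ is injective and admissible for every $n$ and every $\alpha\le\alpha_b$. One can take $\alpha_b=b^{-2+o(1)}$ as $b\to\infty$.*

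*Proof.* By Lemmas 2.4 and 4.1, it suffices to show that every cut satisfying (9) has $\beta(U)<ap_i$.

**Small $i$.** Since $\langle i-1,i-1\rangle\in U$, distributions on $\{0,b\}$ give
$$\beta(U)\le bp_{i-1}.\tag{15}$$
If $i\le b$, then (13) gives $\log(p_i/p_{i-1})\ge1/a>\log(b/a)$, as required.

**Large $i$.** Let $i>b$, and write $i=mb+r$ with $m\ge1$ and $0\le r\le a$. Put $k=i-m$. Then $bk=ai+r$ and $b\le k<i<(m+1)b$. Set
$$w=1-b^{-1/2},\qquad \zeta=\frac b{aw^2}\bigl(3+2\sqrt{\log(4b)}\bigr),\qquad t=\tfrac12\sqrt{(m+1)b\log(4b)},\qquad \gamma=\frac{\max(r-t,0)}k.$$
Assume for now that
$$\eta_j\ge\zeta\sqrt j\qquad(k\le j<i).\tag{16}$$
Take $q$ from Lemma 4.4 with $j=k$ and this $w$. Let $G$ put mass $q\gamma$ at $a$, mass $q(1-\gamma)$ at $b$, and the rest at $0$. Its mean is $q(b-\gamma)$.

We first show that $\Pr_G(U)\ge\alpha$. Given $K=k+l$ with $l\ge0$, the sum is at least $ai$ unless more than $r+bl$ entries equal $a$. If $\gamma=0$ this cannot happen. Otherwise $t<r\le a$, and it requires the number of $a$'s among the first $k$ nonzero entries to exceed
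$$r+al\ge k\gamma+(l+1)t.$$
By Hoeffding's inequality, this has probability at most $e^{-2(l+1)^2t^2/k}\le(4b)^{-(l+1)/2}$. These bounds sum to $1/(2\sqrt b-1)\le b^{-1/2}$. Since $nq<k$, we also have $\Pr_q(K=k+l)\le\Pr_q(K=k)$. Therefore
$$\Pr\nolimits_G(U)\ge\Pr\nolimits_q(K\ge k)-b^{-1/2}\Pr\nolimits_q(K=k)=\alpha.$$

We next compare the means. Apply (13) with weight $w$ at $j=k$ and with weight $1$ for $k<j<i$. Summing and using (16),
$$\log\frac{p_i}q\ge\log\frac ik-\frac1{k\sqrt b}+\frac{w^2\zeta m}{2i^{3/2}}.$$
Since $k(b-\gamma)\le ai+t$ and $i/k\le b/a$, it follows that
$$i\log\frac{ap_i}{q(b-\gamma)}\ge\frac{w^2\zeta m}{2\sqrt{(m+1)b}}-\frac{\sqrt b+t}a.$$
The right side is positive when
$$\zeta>\frac b{aw^2}\cdot\frac{2\sqrt{m+1}+(m+1)\sqrt{\log(4b)}}m,$$
and our $\zeta$ satisfies this for every $m\ge1$. Thus $\beta(U)\le\mu(G)<ap_i$.

**Choice of $\alpha_b$.** Let $j_0>\zeta^2$. By (14), we have $\eta_j\ge\zeta\sqrt j$ for all $j_0\le j<n$ as soon as
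$$\alpha\le\frac1e\,\bar\Phi\left(\frac{\zeta+1}{\sqrt{1-\zeta/\sqrt{j_0}}}\right).\tag{17}$$
As $b\to\infty$ we have $\zeta^2\sim4\log b$. For large $b$ we may therefore take $j_0=b$. This gives (16) for every $i>b$, and the right side of (17) is $b^{-2+o(1)}$.

For each of the finitely many remaining $b$, fix any $j_0>\zeta^2$. Since $k\ge i/2$, condition (17) handles all $i\ge2j_0$. For each $j<2j_0$, the first inequality of (14) shows that $j-\eta_j\to0$ as $\alpha\to0$, uniformly in $n$. By the first inequality of (13), $p_{j+1}/p_j\to\infty$ uniformly in $n$. So (15) handles all $i<2j_0$ once $\alpha$ is small enough. ∎

### 4.4 On the non-existence of admissible bounds at lower confidence

The choice of $\zeta$ above was dictated by the case $m=1$, where $i$ can be close to $2b$. A single sample in that range shows that the resulting exponent is correct.

**Theorem 4.6 (sharpness of the exponent).** *For each $\varepsilon\in(0,1)$ there is a $b_0$ with the following property. If $b\ge b_0$, $b^{-2+\varepsilon}\le\alpha<1/4$, and $n\ge b^2$, then no mean-ordered bound on $\{0,b-1,b\}$ is admissible.*

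*Proof.* All asymptotic notation refers to $b\to\infty$, uniformly in $n$ and $\alpha$. Put $j=2a-1$ and $x=\langle j,a-1\rangle$, whose sum is $2a^2-1$. Samples with $K<j$ have sum at most $2a^2-2$, and those with $K>j$ have sum at least $2a^2$. So the only cut at level $\Sigma(x)$ that contains $x$ is
$$U=\{K>j\}\cup\{K=j,\ J\ge a-1\}.$$

Suppose a least favorable $F$ for $U$ charges $x$. By Lemma 2.3 it suffices to reach a contradiction. Put
$$f=\frac{F(b)}{F(a)+F(b)}>0,\qquad w=\Pr(\mathrm{Bin}(j,f)\ge a-1),\qquad p=p_{j+1},\qquad\kappa=\eta_j/j.$$
Distributions on $\{0,a\}$ show that $\mu(F)\le ap$. The mass of $F$ away from $0$ is therefore at most $q=ap/(a+f)$. By monotonicity in this mass,
$$\Pr\nolimits_q(K>j)+w\Pr\nolimits_q(K=j)\ge\alpha=\Pr\nolimits_p(K>j).$$
With $\delta=\log(p/q)=\log(1+f/a)$, the identities (12) give
$$w\ge\nu_j(q)\int_0^\delta e^{\eta_ju}\,du\ge\nu_j(q)\,\delta\,(1+\eta_j\delta/2).$$
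Here $p<j/n<2/b$. Hence $\nu_j(q)=j(1-\kappa)(1+O(1/b))$, and also $\delta=(2f/j)(1+O(1/b))$. The Chernoff bound $\alpha\le\exp(-(j-np)^2/(2j))$ gives
$$\kappa\le(1+o(1))\sqrt{(2-\varepsilon)(\log b)/b}.\tag{18}$$
Combining these estimates,
$$w\ge2f\bigl(1-(1-f)\kappa-O(b^{-1}\log b)\bigr).\tag{19}$$

If $f\le0.4$, Chebyshev's inequality gives $w=O(f/b)$. If $0.4<f\le1/2$, the central limit theorem gives $w\le1/2+o(1)$. Both contradict (19), so $f>1/2$. Now (18), (19), and $w\le1$ imply
$$1-w\le b^{-1/2+o(1)}\qquad\text{and}\qquad f\le f^*=\frac12+\frac{1+o(1)}4\sqrt{\frac{(2-\varepsilon)\log b}b}.$$
But the second inequality and the Berry–Esseen theorem give
$$1-w\ge\Pr(\mathrm{Bin}(j,f^*)\le a-2)\ge\bar\Phi\Bigl((1+o(1))\sqrt{(1-\varepsilon/2)\log b}\Bigr)-O(b^{-1/2})=b^{-1/2+\varepsilon/4+o(1)},$$
which contradicts the first. ∎

**Corollary 4.7 (number of supports).** *For each $\alpha<1/4$, only finitely many inequivalent supports have an admissible mean-ordered bound for infinitely many $n$. Their number is $\alpha^{-1/2+o(1)}$ as $\alpha\to0$. The same holds with "every $n$" in place of "infinitely many $n$".*

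*Proof.* By Theorem 3.4, apart from supports with at most two points, we need only count integers $b$. Fix $\varepsilon\in(0,1)$. Theorem 4.6 excludes all $b\ge\max\{b_0,\alpha^{-1/(2-\varepsilon)}\}$. For small $\alpha$, Theorems 4.2 and 4.5 include all $2\le b\le\alpha^{-1/(2+\varepsilon)}$, for every $n$. ∎

## 5 Summary of results

At confidence levels above $3/4$, and on supports with at least three points, the sample mean can order an admissible bound in large samples only on $\{0,b-1,b\}$. On these supports the order $T_b$ succeeds for every sample size when $\alpha$ is below roughly $b^{-2}$. For large $b$ and $n$, no mean order succeeds when $\alpha$ exceeds $b^{-2}$ by a power of $b$. Among equally spaced supports, two and three points always allow an admissible mean-ordered bound, while four or more never do once $n\ge2$. On fine supports the available improvement is of order $n^{-1/2}$.

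Some questions are left open. We have found the exponent of the threshold for $\alpha$, but not the exact list of integers $b$ that work at a level such as 95%. The sample size beyond which Theorem 3.4 excludes a support is not explicit, except in the cases of Lemma 3.1. We do not claim that the constant $1/12$ in Theorem 3.5 is optimal, and we have not treated $\alpha\ge1/4$.

## 6 Disclosure

This paper was prepared by an AI system. No proof relies on computer calculation.

## References

- Buehler, R. J. (1957). Confidence intervals for the product of two binomial parameters. *J. Amer. Statist. Assoc.* 52, 482–493.
- Clopper, C. J. and Pearson, E. S. (1934). The use of confidence or fiducial limits illustrated in the case of the binomial. *Biometrika* 26, 404–413.
- Greenberg, S. and Mohri, M. (2014). Tight lower bound on the probability of a binomial exceeding its expectation. *Statist. Probab. Lett.* 86, 91–98.
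- Hoeffding, W. and Shrikhande, S. S. (1955). Bounds for the distribution function of a sum of independent, identically distributed random variables. *Ann. Math. Statist.* 26, 439–449.
- Kabaila, P. and Lloyd, C. J. (2006). Improved Buehler limits based on refined designated statistics. *J. Statist. Plann. Inference* 136, 3145–3155.
- Learned-Miller, E. and Bissias, G. (2025). On the admissibility of bounds on the mean of discrete, scalar probability distributions from an i.i.d. sample. arXiv:2502.17223.
- Łuczak, T., Mieczkowska, K. and Šileikis, M. (2016). On maximal tail probability of sums of nonnegative, independent and identically distributed random variables. arXiv:1602.03547.
- Mattner, L. (1993). Extremal problems for probability distributions: a general method and some examples. In *Stochastic Inequalities*, IMS Lecture Notes Monogr. Ser. 22.
- Meester, L. E. (2008). Extremal distributions for tail probabilities of sums of iid random variables on [0,1]. arXiv:0808.1669.
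- Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.
- Miratrix, L. W. and Stark, P. B. (2009). Election audits using a trinomial bound. *IEEE Trans. Inf. Forensics Security* 4, 974–981.
- Phan, M. and Learned-Miller, E. (2026). Towards automated confidence bound provers and searchers. arXiv:2607.10379.
- Phan, M., Thomas, P. S. and Learned-Miller, E. (2021). Towards practical mean bounds for small samples. arXiv:2106.03163.
- Slud, E. V. (1977). Distribution inequalities for the binomial law. *Ann. Probab.* 5, 404–412.
- Teicher, H. (1955). An inequality on Poisson probabilities. *Ann. Math. Statist.* 26, 147–149.
- Uspensky, J. V. (1937). *Introduction to Mathematical Probability*. McGraw-Hill.
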